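# Computational Limits of Uncertainty Quantification for Sparse Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein–von Mises theorems replace a posterior that is hard to compute with a Gaussian that is easy to compute. We ask how much better any fast approximation can be. We study the adaptive spike-and-slab ReLU prior of Wang and Ročková (2020), in regression with fixed dimension $p$, a well-spread design and an $\alpha$-Hölder truth. For every $\alpha>0$, the Gaussian approximation locates the posterior quantiles of the squared $L^2$-norm to within $n^{-2\alpha/(2\alpha+p)}$, up to logarithms. If logarithmic-depth pseudorandom functions exist, no polynomial-time algorithm improves this worst-case accuracy by more than logarithmic factors, *even when it is given the true regression function*. In particular, when $\alpha<p/2$, no efficiently computable centering yields a limit theorem for all Hölder truths. For polynomial corrections of degree up to nearly $n^{p/(2\alpha+p)}$, the lower bound holds in mean absolute error without any cryptographic assumption. Under the assumption, we also obtain lower bounds for linear functionals and for sampling the entire function.

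## 1 Introduction

Bayesian neural networks now come with substantial frequentist theory. Their posteriors contract at near-minimax rates (Polson and Ročková, 2018; Castillo and Egels, 2025), and suitably corrected credible balls are honest and adaptive over restricted classes of truths (Ohn, 2026). These guarantees concern the exact posterior, whereas a user only sees an approximation to it.

A Bernstein–von Mises (BvM) theorem supplies one such approximation. In regular parametric models it is the first term of an expansion that can be refined at little cost (Johnson, 1970; Durante et al., 2024). For sparse deep ReLU networks, Wang and Ročková (2020), henceforth WR20, obtained BvM theorems for the average of the regression function and, when $p/2<\alpha<p$, for its squared norm. They suggest that asymptotic normality may survive outside their smoothness range. They also leave open general linear functionals, the entire function, and computation. This note gives limits on all four extensions.

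We observe
$$Y_i=f_0(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n,$$
at fixed points $x_i\in[0,1]^p$, with $p$ fixed. The truth lies in the Hölder ball $\mathcal H^\alpha(F)$. The lower bounds use a design condition that holds, for example, for regular grids.

**(D)** Every cube of side $(\log n/n)^{1/p}$ contains at most $C_0\log n$ design points.

We identify a function with its vector of values on the design. We write $|\cdot|$ for the Euclidean norm and $\|f\|_L^2=|f|^2/n$. The functionals of interest are
$$\Psi_a(f)=a'f/n\qquad\text{and}\qquad\Psi(f)=\|f\|_L^2 .$$
For fixed $\tau\in(0,1)$, their posterior $\tau$-quantiles $q^a_\tau$ and $q_\tau$ are the endpoints of credible intervals. We put
$$\kappa=\frac p{2\alpha+p},\qquad \xi_n=n^{-\frac{\alpha}{2\alpha+p}},\qquad \rho_{n,\beta}=n^{-\frac{\beta}{2\alpha+p}}(\log n)^{-2-3\beta/p},\qquad \rho_n=\rho_{n,\alpha}.$$
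Thus $\rho_n$ equals the minimax rate $\xi_n$ up to logarithms.

**Definition 1.1.** A statistic is *tractable* if randomized Boolean circuits of size polynomial in $n$ compute it from its inputs, clipped to $[-n,n]$ and rounded down to polynomially many binary places. The circuits may depend arbitrarily on $n$, the design, the prior, $\alpha$ and $\tau$.

This includes the output of any MCMC, variational or Laplace scheme run for polynomial time.

Our main result concerns the adaptive prior of WR20. Under (D) and a standard cryptographic assumption, the best worst-case accuracy with which a tractable statistic can locate $q_\tau$ is $\xi_n^2$, up to logarithms. The Gaussian approximation of WR20 already attains it. For $\alpha<p/2$, the posterior median is therefore harder to find than the quantity it estimates, since $\|Y\|_L^2-1$ is always within $O_P(n^{-1/2})$ of $\Psi(f_0)$.

The closest hardness result is that of Gupta et al. (2024). They derive intractability of posterior sampling from one-way functions, in growing dimension and for a prior built around the one-way function. Other lower bounds concern particular methods, such as cold-start MCMC (Bandeira et al., 2023) or mean-field approximation (Coker et al., 2022). Here the prior is an existing statistical proposal, the dimension is fixed, estimation is easy, and the bound has a matching upper bound. We know of no earlier result of this kind.

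It is known that adaptive priors can bias functionals (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015). Our point is that, for deep networks, this bias cannot be computed. The underlying idea, that recognizing the truth tables of small circuits breaks pseudorandom functions, is due to Razborov and Rudich (1997); see also Kabanets and Cai (2000). Vardi and Shamir (2020) used it to explain barriers to depth separation for neural networks.

Section 2 describes the priors and relates them to circuits. Section 3 treats the two functionals, and Section 4 the entire function. Section 5 is a discussion. Proofs are in the Supplemental Material.

## 2 Deep ReLU Networks

Let $\sigma(t)=\max(t,0)$. A network with $L\asymp\log n$ hidden layers of width $w=12pN$ is given by
$$Z_0=x,\qquad Z_l=\sigma(W_lZ_{l-1}+b_l)\quad(1\le l\le L),\qquad f=W_{L+1}Z_L+b_{L+1}.$$
We call $\zeta=(W_{L+1},b_{L+1})'\in\mathbb R^{w+1}$ the top layer. The other $T\asymp Lw^2$ coefficients are called deep.

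### 2.1 Spike-and-Slab Priors

Given $N$ and a sparsity level $s$, the top layer is $N(0,I_{w+1})$. A uniformly chosen set of $s-w-1$ deep coefficients is drawn independently from $\mathrm{Uniform}[-1,1]$, and the remaining ones are zero. WR20 consider two versions.

* **Adaptive prior.** $N$ is Poisson conditioned on $N\ge1$, and $\pi(s\mid N)\propto e^{-\lambda_ss}$ for $w+1\le s\le w+1+T$, where $\lambda_s>0$.
* **Non-adaptive prior.** $N\asymp n^\kappa/\log n$ and $2w\le s\lesssim n^\kappa$ are deterministic.

WR20 also write a bound on $\|f\|_\infty$ into their function classes, but their change of measure uses the independent coefficients above. We use this prior, without truncation.

### 2.2 A Connection between Deep ReLUs and Circuits

Our circuits consist of NOR gates of unbounded fan-in. Their size is the number of gates and wires. A circuit is *small* if its size is polylogarithmic in $n$ and its depth is $o(\log n)$. Two examples show how networks imitate circuits.

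**Example 1.** For bits $o_1,\dots,o_j$, the neuron $\sigma(1-o_1-\dots-o_j)$ computes their NOR.

**Example 2.** The sawtooth maps $\Delta_j(y)=\operatorname{dist}(2^jy,2\mathbb Z)$ of Telgarsky (2016) satisfy $\Delta_{i+j}=\Delta_i\circ\Delta_j$. On $[0,1]$,
$$\Delta_i(y)=2^i\sigma(y)+2^{i+1}\sum_{l=1}^{2^i-1}(-1)^l\sigma(y-l2^{-i}).\tag{1}$$
Apart from ties, $\Delta_j(y)>1/2$ exactly when binary digits $j$ and $j+1$ of $y\in[0,1)$ differ, where digit $0$ is zero.

It follows that the prior rewards every function with a short, shallow circuit. Put $B=\lceil3\log_2n/(\alpha\wedge1)\rceil$.

**Lemma 2.1.** *For any design there are points $\tilde x_i\in[0,1)^p$, with $B$ binary digits per coordinate and $|\tilde x_i-x_i|_\infty\le2^{-B}$, that have the following property. Let $\theta\in[-F-1,F+1]^n$. Suppose a circuit of size $S\le n$ and depth at most $L/2$ maps the digits of each $\tilde x_i$ to the digits of a number within $1/n$ of $\theta_i$. Then, for large $n$, the adaptive prior satisfies*
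$$\Pi(|f-\theta|\le1)\ge\exp(-S\log^7n).$$
*The non-adaptive prior satisfies the same bound if $S\le n^{\kappa/2}$.*

Such functions can be hard to recognize. We use the following assumption.

**(PRF)** There are a constant $c$ and, for each large $\ell$, functions $\chi_K:\{0,1\}^\ell\to\{\pm1\}$ indexed by a random key $K$. Each $\chi_K$ has a circuit of size at most $\ell^c$ and depth at most $c\log\ell$. Every polynomial-size family of oracle circuits has vanishing advantage in distinguishing $\chi_K$ from a uniformly random function.

Assumption (PRF) follows from the decisional Diffie–Hellman assumption against polynomial-size circuits (Naor and Reingold, 2004).

### 2.3 Posterior Concentration

We need a concentration statement with exponentially small exceptional probabilities. Let $\mathbb P_\theta$ be the law of $Y=\theta+\epsilon$, and write the log-likelihood ratio as
$$\Lambda_\theta(f)=(Y-\theta)'(f-\theta)-|f-\theta|^2/2.$$

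**Lemma 2.2.** *Let $\log^2n\le u\le n$ and suppose that*
$$\Pi(|f-\theta|^2\le u)\ge e^{-u}.\tag{2}$$
*For the non-adaptive prior, suppose also that $u\ge s$. Then, on an event of $\mathbb P_\theta$-probability at least $1-Ce^{-u}$, the posterior gives mass at least $1-2e^{-u}$ to*
$$\big\{s+|\zeta|^2\le Cu,\quad|f-\theta|^2+|\Lambda_\theta(f)|\le Cu\log^2n\big\}.$$

## 3 Limits of Semi-parametric BvM's

We start from a quantitative form of the argument of WR20, who condition on the deep coefficients and exploit the Gaussian top layer. Let $z_\tau$ be the standard normal quantile and define
$$U_\theta(Y)=2\theta'Y-|\theta|^2+2z_\tau|\theta|.$$

**Lemma 3.1.** *In the setting of Lemma 2.2, let $|\theta|\le F\sqrt n$. On the event of that lemma,*
$$|nq_\tau-U_\theta(Y)|\le Cu\log^2n.$$
*Moreover, $0\le nq_\tau\le C(n+|Y|^2)$ for every $Y$.*

The lower bounds share one construction. We add to a polynomial many faint bumps with signs $\pm1$. If the signs are random, the bumps cost too much prior mass and the posterior ignores them. If the signs are pseudorandom, the bumps are cheap and the posterior recovers them. The posterior thus separates two cases that no tractable statistic can separate.

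### 3.1 Linear Functionals

**Theorem 3.1.** *Assume the adaptive prior, (D) and (PRF), and let $\alpha,\beta>0$. For every tractable statistic $\Psi_n=\Psi_n(Y,f_0,a)$,*
$$\inf_{f_0\in\mathcal H^\alpha(F),\ a\in\mathcal H^\beta(1)}\mathbb P_{f_0}\big(|\Psi_n-q_\tau^a|\le\rho_n\,\rho_{n,\beta}\big)\to0 .$$

*Proof.* See Section 6.5. The weight is aligned with the bumps.

When $\beta<p/2$, this error exceeds $n^{-1/2}$ by a power of $n$, however smooth the truth is. No BvM theorem with a tractable centering can then hold uniformly over the two Hölder balls.

### 3.2 Squared $L^2$-norm Functional

The Gaussian limit of WR20 approximates $q_\tau$ by
$$q^{\rm BvM}_\tau=\frac{U_{f_0}(Y)}n=\|f_0\|_L^2+\frac{2f_0'\epsilon}n+\frac{2z_\tau\|f_0\|_L}{\sqrt n}.$$
For a version that does not use $f_0$, let $\hat f$ be the least-squares piecewise polynomial of degree $\lceil\alpha\rceil-1$ on a partition into $\asymp n^\kappa$ equal dyadic cubes. Put
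$$\hat q_\tau=\|\hat f\|_L^2+2z_\tau\|\hat f\|_L/\sqrt n.$$
Both statistics are tractable, up to negligible rounding.

**Theorem 3.2.** *Assume the adaptive prior. For any design and any $\alpha>0$, there is a constant $C$ such that, for large $n$,*
$$\sup_{f_0\in\mathcal H^\alpha(F)}\mathbb E_{f_0}\big(|q_\tau^{\rm BvM}-q_\tau|+|\hat q_\tau-q_\tau|\big)\le\xi_n^2\log^Cn .$$

*Proof.* See Section 6.6.

Our main theorem says that this remainder cannot be reduced beyond logarithms. Since the centering of WR20 depends on $f_0$, we let competing statistics use the values of $f_0$ as well.

**Theorem 3.3.** *Assume the adaptive prior, (D) and (PRF), and let $\alpha>0$.*

*(i) For every tractable statistic $\Psi_n=\Psi_n(Y,f_0)$,*
$$\inf_{f_0\in\mathcal H^\alpha(F)}\mathbb P_{f_0}\big(|\Psi_n-q_\tau|\le\rho_n^2\big)\to0 .$$

*(ii) Fix countably many tractable statistics. For all $f_0$ in a dense $G_\delta$ subset of $(\mathcal H^\alpha(F),\|\cdot\|_\infty)$, each of them satisfies*
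$$\liminf_{n\to\infty}\mathbb P_{f_0}\big(|\Psi_n-q_\tau|\le\rho_n^2\big)=0 .$$

*Proof.* See Section 6.7.

There are only countably many polynomial-time programs, so a single Hölder function defeats all of them along subsequences.

**Corollary 3.1.** *In Theorem 3.3(ii), let $\alpha<p/2$ and $\tau=1/2$. For $f_0$ in the $G_\delta$ set and $\Psi_n$ in the countable family, the posterior law of $\sqrt n(\Psi(f)-\Psi_n)$ does not converge weakly in probability to any fixed distribution.*

*Proof.* Convergence would give $q_{1/2}-\Psi_n=O_P(n^{-1/2})$, while $\sqrt n\rho_n^2\to\infty$. ∎

**Remark 3.1.** If asymptotic normality does persist for all Hölder truths below $p/2$, then under (D) and (PRF) its centering is intractable. Above $p/2$ the Gaussian limit is valid, but no tractable refinement gains a power of $n$ over it in the worst case.

### 3.3 Polynomial Corrections

Higher-order bias corrections are often polynomials in the data. For these no cryptographic assumption is needed.

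**Theorem 3.4.** *Assume the adaptive prior and (D), and let $\alpha>0$. There is a constant $C$ such that, for large $n$, every polynomial $\Psi_n$ in $(Y_i,f_0(x_i))_{i\le n}$ of degree at most $n^\kappa/\log^Cn$ satisfies*
$$\sup_{f_0\in\mathcal H^\alpha(F)}\mathbb E_{f_0}|\Psi_n-q_\tau|\ge\rho_n^2 .$$

*Proof.* See Section 6.8. Limited independence replaces pseudorandomness.

For the median, $\hat q_{1/2}$ has degree two. Raising the degree from two to nearly $n^\kappa$ therefore gains at most logarithmic factors.

## 4 Non-adaptive Priors and the Entire Function

For the entire function, the obstruction applies to both priors.

**Theorem 4.1.** *Assume either prior, (D) and (PRF), and let $\alpha>0$. For every tractable $\tilde f=\tilde f(Y)\in\mathbb R^n$ there are $f_{0,n}\in\mathcal H^\alpha(F)$ and deterministic convex sets $\mathcal C_n\subset\mathbb R^n$ such that*
$$\mathbb E_{f_{0,n}}\Pi(f\in\mathcal C_n\mid Y)\to1\qquad\text{and}\qquad\mathbb P_{f_{0,n}}\Big(\inf_{f\in\mathcal C_n}\|\tilde f-f\|_L\le\rho_n\Big)\to0 .$$

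*Proof.* See Section 6.9.

Along these truths, the output law of a polynomial-time sampler is asymptotically singular to the posterior. Its draws miss the bulk of the posterior by nearly the minimax estimation error.

## 5 Discussion

Under (D) and (PRF), the Gaussian approximation of WR20 is rate-optimal, up to logarithms, among tractable approximations to the credible limits for the squared norm under their adaptive prior. The cause is the expressiveness of deep networks: the prior rewards structure that no fast algorithm can detect.

The lower bounds concern worst-case or topologically generic truths, with data drawn from the model. They do not preclude fast sampling for particular truths. Nor do they preclude good frequentist coverage by an algorithm that fails to track the posterior, but such coverage would need its own proof.

Several questions remain. The logarithmic gap leaves Corollary 3.1 undecided at $\alpha=p/2$. We have no matching upper bound for Theorem 3.1. For the non-adaptive prior, we prove hardness for the entire function but not for the scalar functionals.

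## 6 Supplemental Material

### 6.1 Rudiments

Throughout, $n$ is large, and constants may change from line to line. With $r=\lceil\alpha\rceil-1$, the Hölder norm is the sum of the sup-norms of the derivatives of order at most $r$ and the $(\alpha-r)$-Hölder seminorms of those of order $r$. We use three elementary facts.

**(F1)** Consider two networks of width $w$ with deep coefficients in $[-1,1]$ and top coefficients bounded by $A\ge1$. If their coefficients differ by at most $\delta$, their outputs differ by at most $\delta A(L+1)(w+1)^{L+1}$. Indeed, by induction, the nodes of layer $l$ are bounded by $(w+1)^l$ and differ by at most $l\delta(w+1)^l$; compare Schmidt-Hieber (2020). If $A$ and $w$ are polynomial in $n$, then $\delta=e^{-C\log^2n}$ makes the difference at most $n^{-2}$.

**(F2)** Comparisons, sums and products of numbers with $O(\log n)$ digits have small circuits. So does the evaluation of a polynomial of fixed degree with bounded coefficients, to accuracy $n^{-2}$. Outputs are written in two's complement, with $O(1)$ digits before the point and $B$ after it.

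**(F3)** Under (D), a cube of side $t\ge(\log n/n)^{1/p}$ contains at most $2^pC_0nt^p$ design points.

### 6.2 Proof of Lemma 2.1

**Reading the digits.** Choose $\nu\in[0,2^{-B})$ such that $2^B(x+\nu)$ is at distance at least $1/(4np)$ from $\mathbb Z$ for each of the $np$ design coordinates $x$. A uniformly random $\nu$ fails with probability at most $1/2$, so a valid choice exists. Put
$$y=(x+\nu)/2,\qquad\tilde x=\min\big\{2^{-B}\lfloor2^B(x+\nu)\rfloor,\ 1-2^{-B}\big\}.$$
Then $|\tilde x-x|\le2^{-B}$, and $\tilde x$ is determined by the first $B+1$ digits of $y$. For $0\le j\le B$,
$$|\Delta_j(y)-1/2|=\operatorname{dist}(2^jy,\mathbb Z+1/2)\ge\delta_0:=2^{-B-1}/(4np).$$

Let $b=\lceil\log_2\log n\rceil$. An integer coefficient can be realized by duplicating neurons. By (1), each $\Delta_i$ with $i\le b$ therefore needs two layers and $O(\log^2n)$ coefficients in $[-1,1]$. The same holds for multiplying a nonnegative number by $2^b$. Composing $O(\log n/b)$ such blocks, we compute
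$$\sigma\big(1-M\sigma(\Delta_j(y)-1/2)\big)\qquad\text{with }M\ge1/\delta_0 .$$
On the design, this equals the indicator that digits $j$ and $j+1$ of $y$ agree. All these indicators together need $O(\log^4n)$ coefficients and $o(\log n)$ layers. A small circuit recovers the digits of $\tilde x$ from them by taking parities.

**The network.** Append the given circuit, using Example 1. Carry nonnegative values across layers, up to layer $L$, by $\sigma(t)=t$. The top layer combines the output digits with bounded coefficients. The resulting network $f^\circ$ has at most $S'=\lceil CS\log^4n\rceil$ neurons and $S''\le S'$ nonzero deep coefficients. It satisfies $\max_i|f^\circ(x_i)-\theta_i|\le1/n$.

**Adaptive prior.** Take $N=S'$, $s=w+1+S''$ and the connectivity pattern of $f^\circ$. These choices have probability at least $e^{-CS'\log n}$. Given them, all $s\lesssim S'$ active coefficients are within $e^{-C\log^2n}$ of their targets with probability at least $e^{-CS'\log^2n}$. By (F1), this implies $|f-\theta|\le1$. Finally, $CS'\log^2n\le S\log^7n$.

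**Non-adaptive prior.** Here $s'=s-w-1$ deep coefficients are active, and $S'\le w-1\le s'\lesssim Lw$. Embed $f^\circ$ in the architecture. Call a deep coefficient *forbidden* if $f^\circ$ does not use it and it is a first-layer weight, a shift, or a weight leaving a neuron of $f^\circ$. The number of forbidden coefficients is $T_0\le w(p+L+S')=o(T)$.

The active set contains the coefficients of $f^\circ$ and no forbidden one with probability at least
$$T^{-S'}\Big(1-\frac{T_0}{T-s'}\Big)^{s'}\ge e^{-CS'\log n}.$$
On this event, induction over the layers shows that every neuron outside $f^\circ$ outputs zero. Only $O(S')$ coefficients then affect $f$, and we conclude as before. ∎

### 6.3 Proofs of Lemmas 2.2 and 3.1

**Lemma 2.2.** We follow the usual prior-mass and entropy argument (Ghosal and van der Vaart, 2007). Apply Jensen's inequality to the prior restricted to the ball in (2). This gives $\int e^{\Lambda_\theta}d\Pi\ge\exp(-3u/2+\epsilon'y)$ for a deterministic vector $y$ with $|y|^2\le u$. Hence
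$$\mathbb P_\theta\Big(\int e^{\Lambda_\theta}d\Pi<e^{-4u}\Big)\le e^{-2u}.\tag{3}$$
This step uses only (2).

Under the adaptive prior $s$ has exponential tails, and under the non-adaptive prior $s\le u$. Also, given the architecture, $|\zeta|^2\sim\chi^2_{w+1}$ with $w+1\le s$. So for large $C$, the sieve $\mathcal F_n=\{s+|\zeta|^2\le Cu\}$ satisfies $\Pi(\mathcal F_n^c)\le e^{-6u}$. By Markov's inequality, $\int_{\mathcal F_n^c}e^{\Lambda_\theta}d\Pi\le e^{-5u}$ with probability at least $1-e^{-u}$.

The sieve contains at most $e^{Cu\log n}$ architectures. By (F1), it has a $1/n$-net in $|\cdot|$ with at most $e^{Cu\log^2n}$ points. Take a Gaussian union bound over the net, and use $\mathbb P(|\epsilon|>3\sqrt n)\le e^{-2n}$. With probability at least $1-Ce^{-u}$, every $f\in\mathcal F_n$ then satisfies
$$|\epsilon'(f-\theta)|\le C\sqrt u\,(\log n)\,(|f-\theta|+1)\le|f-\theta|^2/4+Cu\log^2n .$$
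For large $C'$, it follows that $\Lambda_\theta\le-5u$ on the part of $\mathcal F_n$ where $|f-\theta|^2>C'u\log^2n$. On the rest of $\mathcal F_n$ we have $|\Lambda_\theta|\lesssim u\log^2n$. Dividing by the lower bound in (3) completes the proof. ∎

**Lemma 3.1.** Condition on the architecture and the deep coefficients. Then $f=Z\zeta$ for a fixed $n\times(w+1)$ matrix $Z$. Put $H=I+Z'Z$ and $\mu=H^{-1}Z'Y$. Under the conditional posterior,
$$\zeta=\mu+H^{-1/2}\eta,\qquad\eta\sim N(0,I_{w+1}).$$
Since $Z'(f-Y)=H^{1/2}\eta-\zeta$, we obtain
$$f'(f-Y)=|H^{1/2}\mu|\,G+|\eta|^2-|\zeta|^2 .$$
Here $G$ is the component of $\eta$ along $H^{1/2}\mu$, or its first coordinate if $\mu=0$. It is standard normal conditionally, and hence also under the full posterior.

We also have the identity
$$|f|^2=2f'(f-Y)+2\theta'Y-|\theta|^2+2\Lambda_\theta(f).$$
Because $|H^{1/2}\zeta|^2=|f|^2+|\zeta|^2$,
$$\big||H^{1/2}\mu|-|\theta|\big|\le|\eta|+|\zeta|+|f-\theta| .$$
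Outside a set of posterior mass $Ce^{-u}$, the bounds of Lemma 2.2 hold together with $|\eta|^2\le Cu$ and $|G|\le2\sqrt u$. There,
$$|f|^2=2\theta'Y-|\theta|^2+2|\theta|G+O(u\log^2n).$$
The exceptional mass changes the quantile level by $O(e^{-u})$. This moves the quantile of $2|\theta|G$ by $O(\sqrt ne^{-u})=o(1)$, which proves the first claim.

For the second claim, (2) gives, for every $Y$ and $t$,
$$\Pi(|Y-f|^2>t\mid Y)\le\exp\{-t/2+u+(|Y-\theta|+\sqrt u)^2/2\}.$$
Take $t=C(n+|Y|^2)$. ∎

### 6.4 Preparations for the Lower Bounds

**Bumps.** Choose powers of two $m$ and $h$ with
$$k:=m^p\asymp n^\kappa\log^3n,\qquad h\asymp m^{-\alpha}/\log n\asymp\rho_n\log n .$$
Fix an integer $d>\alpha+1$; for Theorem 3.1, require also $d>\beta+1$. Let $\phi(t)=\prod_{j\le p}[t_j(1-t_j)]^d$ on $[0,1]^p$, and $\phi=0$ elsewhere.

Split the unit cube into cells $v=1,\dots,k$ of side $1/m$, ordered lexicographically, with lower corners $c_v$. For $\omega\in\{\pm1\}^k$, define
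$$g_v(x)=h\phi(m(x-c_v)),\qquad g_\omega=\sum_v\omega_vg_v,\qquad R_t=\sum_{v\le t}|g_v|^2,\qquad R=R_k .$$
The $g_v$ are orthogonal on the design. Every signed partial sum of them has Hölder norm $O(hm^\alpha)=o(1)$.

By (F3), each cell contains $O(n/k)$ design points. For fixed $\delta$, at most $C\delta n$ points lie within $\delta/m$ of a cell boundary. Taking $\delta$ small gives
$$R\asymp nh^2\asymp n\rho_n^2\log^2n,\qquad\bar R:=\max_v|g_v|^2\lesssim R/k\lesssim\log^{-5}n.\tag{4}$$
In particular, $R$ equals $n^\kappa$ up to logarithms.

Call $\omega$ *cheap* if $v\mapsto\omega_v$ has a circuit of size at most $R/\log^{11}n$ and depth at most $L/4$. Fix a polynomial $f_*$ of Hölder norm less than $F$. Then $f_*+g_\omega\in\mathcal H^\alpha(F)$ for every $\omega$.

The next lemma shows that the posterior retains the cheap part of the signal and discards the random part.

**Lemma 6.1.** *Assume the adaptive prior and (D). Let $\omega^\circ$ be cheap and $0\le t\le k$. Set $\omega_v=\omega_v^\circ$ for $v\le t$, and draw the other signs independently and uniformly. Let*
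$$Y=f_*+g_\omega+\epsilon,\qquad\theta=f_*+\sum_{v\le t}\omega_vg_v,\qquad u=R/\log^3n.$$
*With probability at least $1-e^{-u/3}$,*
$$\Pi\big(|f-\theta|^2\le CR/\log n\mid Y\big)\ge1-2e^{-u},\tag{5}$$
$$|nq_\tau-U_{f_*}(Y)-R_t|\le CR/\log n.\tag{6}$$
*The constant does not depend on $t$ or $\omega^\circ$.*

*Proof.* The leading digits of $\tilde x_i$ name its cell, and the remaining digits give its position within the cell. Also $|\theta(\tilde x_i)-\theta(x_i)|\lesssim n^{-3}$. By (F2), Lemma 2.1 applies to $\theta$ with $S\le2R/\log^{11}n$. Hence (2) holds.

First suppose that $Y\sim\mathbb P_\theta$. Lemma 2.2 gives (5). Moreover,
$$U_\theta(Y)-U_{f_*}(Y)=R_t+2(\theta-f_*)'(Y-\theta)+O(\sqrt R).$$
The middle term is $O(\sqrt{Ru})$ with probability at least $1-2e^{-u}$. By Lemma 3.1, the set $E$ of values of $Y$ for which (5) or (6) fails satisfies $\mathbb P_\theta(E)\le Ce^{-u}$.

Now let $Q$ be the actual law of $Y$. The classical second-moment calculation (Ingster and Suslina, 2003) and (4) give
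$$\mathbb E_\theta\Big(\frac{dQ}{d\mathbb P_\theta}\Big)^2=\prod_{v>t}\cosh(|g_v|^2)\le e^{\bar RR/2}=e^{o(u)} .$$
By Cauchy–Schwarz, $Q(E)\le(Ce^{-u+o(u)})^{1/2}\le e^{-u/3}$. ∎

**Pseudorandom signs.** Under (PRF), take $\ell=\lceil n^\delta\rceil$. Choose the constant $\delta>0$ so small that $\ell^c\le n^{\kappa/4}$ and $c\log\ell\le L/5$. Let $\omega_v^\circ=\chi_K(v)$, where the binary label of the cell is padded with zeros. This pattern is cheap for every key.

Let $Q_t$ be the joint law of $(Y,\omega)$ in Lemma 6.1 when the key is random. Under $Q_0$, all signs are independent and uniform.

**Lemma 6.2.** *Assume (D) and (PRF).*

*(a) For every sequence $t_n$, the acceptance probabilities of a tractable test based on $(Y,\omega)$ under $Q_{t_n}$ and $Q_0$ differ by $o(1)$.*

*(b) For every tractable $V_n(Y,\omega)$, there is a sequence $t_n$ such that*
$$Q_{t_n}\big(|V_n-R_{t_n}|\le R/\log^{1/3}n\big)\to0 .$$

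*Proof.* (a) Given an oracle, query it at the cells $v\le t_n$ and toss coins for the other signs. Then simulate the rounded data and run the test.

The simulation is tractable. Each $Y_i$ has one of two fixed normal laws, according to the sign of its cell. Draw its digits up to binary place $\lceil3\log_2n\rceil$ from a stored table, and any later digits uniformly. The total variation error over all $i$ is $o(1)$.

A uniformly random oracle yields $Q_0$, and $\chi_K$ yields $Q_{t_n}$. The whole circuit has size polynomial in $n$, and hence in $\ell$. A non-vanishing difference would contradict (PRF).

(b) Let $J=\lfloor\log^{1/4}n\rfloor$. By (4), there are $t(1),\dots,t(J)$ with $|R_{t(j)}-jR/J|\le1$. The events
$$E_j=\big\{|V_n-\lfloor R_{t(j)}\rfloor|\le\lceil2R/\log^{1/3}n\rceil\big\}$$
are disjoint and can be tested tractably. Some $j=j_n$ has $Q_0(E_j)\le1/J$. By (a), $Q_{t(j)}(E_j)\to0$. ∎

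### 6.5 Proof of Theorem 3.1

Take $f_*=0$ and a power of two $h_\beta\asymp m^{-\beta}/\log n$. Put $a=(h_\beta/h)g_\omega$, which belongs to $\mathcal H^\beta(1)$. Then
$$n(h/h_\beta)\Psi_a(f)=g_\omega'f\qquad\text{and}\qquad g_\omega'\theta=R_t.$$
By (5) and Cauchy–Schwarz,
$$n(h/h_\beta)\,q_\tau^a=R_t+O\big(R/\sqrt{\log n}\big)$$
with $Q_t$-probability tending to one, uniformly in $t$. Also $n(h/h_\beta)\rho_n\rho_{n,\beta}\asymp R/\log^2n$.

The statistic $V_n=n(h/h_\beta)\Psi_n(Y,g_\omega,a)$ is tractable in $(Y,\omega)$, because each rounded value of $g_\omega$ or $a$ depends on a single sign. Lemma 6.2(b) now gives
$$Q_{t_n}\big(|\Psi_n-q_\tau^a|\le\rho_n\rho_{n,\beta}\big)\to0.$$
This probability is an average over admissible pairs $(f_0,a)$, so it bounds the infimum. ∎

### 6.6 Proof of Theorem 3.2

Let $\bar f$ be the piecewise Taylor approximation of $f_0$ on the partition defining $\hat f$. Then $\|\bar f-f_0\|_\infty\lesssim\xi_n$, and so $|\bar f(\tilde x_i)-f_0(x_i)|\lesssim\xi_n$.

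A circuit computes $\bar f(\tilde x_i)$ as follows. One AND gate per cube recognizes that cube from the leading digits. Each digit of each Taylor coefficient is an OR of these gates. A small circuit then evaluates the polynomial. The total size is at most $n^\kappa\log^Cn$, and the depth is $o(\log n)$.

By Lemma 2.1, condition (2) holds for $\theta=f_0$ with $u=n^\kappa\log^Cn$. Lemma 3.1 gives the bound for $q_\tau^{\rm BvM}$. The exceptional event contributes $O(e^{-u/2})$ to the expectation, by Cauchy–Schwarz and the second claim of that lemma.

Next, write $\hat f=PY$ with $P$ an orthogonal projection, and let $f^\perp=f_0-Pf_0$. Both the rank of $P$ and $|f^\perp|^2$ are $O(n^\kappa)$. We have
$$|\hat f|^2-(2f_0'Y-|f_0|^2)=|P\epsilon|^2-2\epsilon'f^\perp-|f^\perp|^2,\qquad\big||\hat f|-|f_0|\big|\le|P\epsilon|+|f^\perp| .$$
Therefore $\mathbb E|\hat q_\tau-q_\tau^{\rm BvM}|\lesssim n^{\kappa-1}=\xi_n^2$. ∎

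### 6.7 Proof of Theorem 3.3

(i) The function $U_{f_*}$ is affine with bounded slopes. So a tractable $\tilde U$ approximates it to within $1$ whenever $\max_i|Y_i|\le n$. Put
$$V_n=n\Psi_n(Y,f_*+g_\omega)-\tilde U(Y).$$
Suppose that (6) holds, that $\max_i|Y_i|\le n$, and that $|\Psi_n-q_\tau|\le\rho_n^2$. Then (4) gives $|V_n-R_t|\le CR/\log n$. Lemmas 6.1 and 6.2(b) therefore yield
$$Q_{t_n}\big(|\Psi_n-q_\tau|\le\rho_n^2\big)\to0.$$
Hence there are signs $\omega_n$ such that the success probability at $f_{0,n}=f_*+g_{\omega_n}$ tends to zero.

(ii) The ball $\mathcal H^\alpha(F)$ is compact in the sup-norm. Polynomials of Hölder norm less than $F$ are dense in it. To see this, let $c$ be the center of the cube and replace $f$ by $\lambda f(c+\lambda(x-c))$ with $\lambda<1$ close to one. Then mollify, and approximate the result by a polynomial in $C^{r+1}$.

Fix a statistic and an integer $j$. Let $O_j$ be the relative interior of the set of $f_0$ whose success probability is below $1/j$ for some $n\ge j$. We claim that $O_j$ is dense.

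Take any admissible polynomial $f_*$. For large $n$, the function $f_{0,n}$ from (i) is arbitrarily close to $f_*$, has norm less than $F$, and has success probability below $1/(2j)$. Fix such an $n$. For small $\delta>0$, consider the $f_0\in\mathcal H^\alpha(F)$ with $0<f_0-f_{0,n}<\delta$ everywhere. They form a nonempty open set. Each has the same rounded-down design values as $f_{0,n}$, and a data law within total variation $1/(2j)$ of $\mathbb P_{f_{0,n}}$. They therefore belong to $O_j$, which proves the claim.

Intersect the sets $O_j$ over all $j$ and over the countably many statistics, and apply Baire's theorem. ∎

### 6.8 Proof of Theorem 3.4

Let $D=\lfloor n^\kappa/\log^Cn\rfloor$, and identify the cells with the field $\mathbb F_k$, where $k$ is a power of two. Draw $\gamma_0,\dots,\gamma_{D-1}$ independently and uniformly from $\mathbb F_k$. Set
$$\omega_v=(-1)^{\lambda(\sum_{j<D}\gamma_jv^j)},$$
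where $\lambda$ is the first coordinate over $\mathbb F_2$. By polynomial interpolation, any $D$ of these signs are independent and uniform (Joffe, 1974).

Every such pattern is cheap. The power $v^j$ is a product of at most $\log_2k$ elements $v^{2^i}$, each of which is $\mathbb F_2$-linear in $v$. A product tree thus computes each bit $\lambda(\gamma_jv^j)$ with polylogarithmic size and depth $O((\log\log n)^2)$. Combine the $D$ bits by a tree of parities of fan-in $\lceil\log_2\log n\rceil$, each written in disjunctive normal form. The total depth is $o(\log n)$. The size is $D$ times a fixed power of $\log n$, which is at most $R/\log^{11}n$ once $C$ is large.

Take $f_*=0$, so that $U_{f_*}=0$. Let $Q'$ be the law of $(Y,\omega)$ with these signs, and let $Q_0$ again correspond to independent signs. Apply (6) with $t=k$ and with $t=0$. The exceptional events are negligible by the second claim of Lemma 3.1. We obtain
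$$\mathbb E_{Q'}(nq_\tau)=R+o(R),\qquad\mathbb E_{Q_0}(nq_\tau)=o(R).$$

On the other hand, $\mathbb E[\Psi_n\mid\omega]$ is a polynomial of degree at most $D$ in $\omega$. Hence $\mathbb E_{Q'}\Psi_n=\mathbb E_{Q_0}\Psi_n$. Under one of the two laws, therefore,
$$\mathbb E|\Psi_n-q_\tau|\ge R/(3n)\ge\rho_n^2.$$
Both laws are mixtures over truths in $\mathcal H^\alpha(F)$. ∎

### 6.9 Proof of Theorem 4.1

Take $f_*=0$ and $r_n=Cn^{\kappa/2}\log n$, and define
$$\mathcal C_\omega=\{f:\ |f|\le r_n,\ g_\omega'f\ge R/4\}.$$

**The posterior concentrates on $\mathcal C_\omega$.** Let $\omega=\omega^\circ$ for any key, and let $f_0=g_\omega$. Lemma 2.1 applies to both priors with $S\le n^{\kappa/3}$, and gives
$$\Pi(|f-g_\omega|\le1)\ge\exp(-n^{\kappa/2}).$$
Apply Lemma 2.2 with $u$ a large multiple of $n^\kappa$. It shows that $|f|\le r_n$ with posterior probability tending to one.

For every $f$ we have $\mathbb E_{g_\omega}e^{Y'f-|f|^2/2}=e^{g_\omega'f}$. By Markov's inequality,
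$$\int_{g_\omega'f<R/4}e^{Y'f-|f|^2/2}\,d\Pi\le e^{R/3}$$
with probability at least $1-e^{-R/12}$. By (3) with $u=n^{\kappa/2}=o(R)$,
$$\int e^{Y'f-|f|^2/2}\,d\Pi\ge\exp\big(R/2+\epsilon'g_\omega-4n^{\kappa/2}\big)\ge e^{2R/5}$$
with probability tending to one. Hence $\mathbb E_{g_\omega}\Pi(\mathcal C_\omega\mid Y)\to1$, uniformly over keys.

**The algorithm misses $\mathcal C_\omega$.** Work first under $Q_0$. Given $Y$ and the algorithm's coins, the signs are independent with means $\tanh(g_v'Y)$. By Cauchy–Schwarz and orthogonality,
$$\mathbb E\big[(g_\omega'\tilde f)^2\mid Y,\text{coins}\big]\le\sum_v(g_v'\tilde f)^2\Big(1+\sum_v(g_v'Y)^2\Big)\le\bar R\,|\tilde f|^2\Big(1+\sum_v(g_v'Y)^2\Big).$$
Also $\mathbb E\sum_v(g_v'Y)^2=\sum_v(|g_v|^2+|g_v|^4)\le2R$. Markov's inequality and (4) give
$$Q_0\big(|\tilde f|\le3r_n,\ g_\omega'\tilde f\ge R/9\big)\lesssim\bar Rr_n^2/R\lesssim r_n^2/k\lesssim1/\log n .$$

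There is a tractable test that rejects outside this event and accepts on
$$E=\{|\tilde f|\le2r_n,\ g_\omega'\tilde f\ge R/8\},$$
since the gap between the two events absorbs rounding errors. Lemma 6.2(a) gives $Q_k(E)\to0$. So there are keys, with patterns $\omega_n$, for which $\mathbb P_{g_{\omega_n}}(E)\to0$.

Finally, $\sqrt n\rho_n=o(\sqrt R)$ by (4). Thus $E$ occurs whenever $\tilde f$ is within $\rho_n$ of $\mathcal C_\omega$ in $\|\cdot\|_L$. Taking $f_{0,n}=g_{\omega_n}$ and $\mathcal C_n=\mathcal C_{\omega_n}$ completes the proof. ∎
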